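\documentclass[preprint,10pt]{elsarticle}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Hypothesis}
\newproof{proof}{Proof}

\newcommand{\R}{\mathbb{R}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Velocity convergence under non-symmetric short-range interactions:\\ a sharp rate, uniform in the mean-field scaling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study second-order alignment dynamics in which agents choose whom to follow by an arbitrary rule, for instance by rank of distance or through a cone of vision. No symmetry or connectivity is assumed. We only require bounded initial data and weights which, in the mean-field normalization, lie between $0$ and $A(1+h/R)^{-\beta}$ at distance $h$, with $\beta>1$. We prove that every velocity converges, with error at most $C_\beta AR/\log(At)$ after a time which is polynomial in the initial diameters. The bound depends neither on the number of agents nor on the dimension. It holds for a continuum of agents, and it gives the convergence of the velocity distribution for compactly supported solutions of the corresponding kinetic equations. Within this class of weights, the bound is optimal up to the factor $C_\beta$, and convergence can fail for $\beta=1$. For $n$ agents following their $m$ closest neighbors with unit weights inside a sensing radius $R$, the bound is $O(nR/\log t)$.
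\end{abstract}

\maketitle

\section{Introduction}

Alignment models describe groups in which each individual steers its velocity toward those of some others~\cite{CS}. In real groups this influence is seldom mutual. A bird does not see behind itself, and starlings appear to follow a fixed number of closest neighbors~\cite{Ballerini}. Such rules conserve no momentum, and the kinetic energy need not decrease. It is then unclear whether the velocities settle down at all, be it in one flock or in several.

Convergence is usually derived from connectivity or from reciprocity. Results of the first kind assume that the communication graph stays rooted in some uniform sense~\cite{Moreau,Cotil,CCP}. For the closest-neighbor rule, Martin~\cite{Martin} gives a condition on the initial data under which a spanning tree persists, and obtains an exponential rate valid for all time. The admissible velocity diameter contains one contraction factor for each level of the tree. Other flocking conditions for this rule and its variants are found in~\cite{CD,Haskovec}. These results do not describe a group which breaks up.

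Results of the second kind allow for several flocks. Hendrickx and Tsitsiklis~\cite{HT} prove convergence when the influences across each cut are comparable in the two directions. Martin and Girard~\cite{MG} let their ratio diverge slowly, under a connectivity assumption. For symmetric networks with a hysteresis rule, Chazelle~\cite{Chazelle} and Chazelle and Karntikoon~\cite{CK} bound the convergence time. One of their tools is that the velocity of a bird approaches its line of sight $(x_i(t)-x_i(0))/t$. In~\cite[Lemma 3.1]{CK} the error is $O(\log t/t)$, with a constant that grows with the number of birds. Chen~\cite{Chen} determines the final clusters of a finite-range model on the line for ordered initial velocities.

Natural flocks have thousands of members, and kinetic equations have been derived for rank-based interactions~\cite{Haskovec} and for cones of vision~\cite{CCHS}. Their analysis calls for estimates which survive as the number of agents grows. We know of no such estimate on the long-time behavior for general non-symmetric short-range weights and arbitrary bounded data. The goal of this paper is to provide one, and to show that it is optimal. The rate turns out to be $1/\log t$, with a constant that does not even depend on the initial velocities.

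\subsection{Problem Formulation}

The model of~\cite{Martin} has $n$ agents with positions $x_i\in\R^d$ and velocities $v_i\in\R^d$, subject to
\begin{equation}\label{sys:finite}
\dot x_i=v_i,\qquad \dot v_i=\sum_{j=1}^n a_{ij}(t)(v_j-v_i),
\end{equation}
where $a_{ij}=1$ if $j$ is among the $m$ closest neighbors of $i$, and $a_{ij}=0$ otherwise. To treat all group sizes at once, we label the agents by a probability space $(\NN,\mu)$ and consider
\begin{equation}\label{sys}
\dot x_i=v_i,\qquad \dot v_i=\int_\NN a_{ij}(t)(v_j-v_i)\,\mu(dj),\qquad i\in\NN.
\end{equation}
The uniform measure on $n$ points gives the usual mean-field normalization. It also gives~(\ref{sys:finite}), after multiplying the weights by $n$.

A {\it trajectory} consists of jointly measurable maps $(i,t)\mapsto(x_i(t),v_i(t))$ and $(i,j,t)\mapsto a_{ij}(t)$, defined for $t\ge0$. We require that $(x,v)$ be bounded on $\NN\times[0,t]$ for each $t$. We also require that, for each $i$, $(x_i,v_i)$ be locally absolutely continuous and satisfy~(\ref{sys}) almost everywhere. The way the weights are produced plays no role, so they may depend on the state or on its past. The position and velocity diameters are
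$$
\Gamma(t)=\sup_{i,j}\|x_i(t)-x_j(t)\|,\qquad \Delta(t)=\sup_{i,j}\|v_i(t)-v_j(t)\|.
$$
We ask whether each $v_i$ has a limit $v_i^*$, and how fast it is approached.

\subsection{Approach}

An agent can copy the velocity of an agent ahead of it, and pass it on to an agent behind. In this way a velocity value can travel backward through the group. This is the mechanism which we have to control. We do so in three steps.
\begin{description}
\item (i) We follow a velocity back in time along a random walk on the agents. The walk has a chance of getting stuck at each place that it passes. Hence the backward speed is at most of order $q/\log t$, where $q$ is the mass of the nearby agents (Lemma~\ref{l:walk}).
\item (ii) A comparison argument then shows that no agent can enter a thin cone around a line $x=ut$, as long as the cone contains little mass (Lemmas~\ref{l:barrier} and~\ref{l:cone}).
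\item (iii) Cones which are far apart cannot be made heavy by the same agents. A covering argument shows that only a set of slopes $u$ of measure $O(1/\log t)$ is spoiled (Lemma~\ref{l:cover}). The remaining cones confine every velocity.
\end{description}
Step (i) with $q=1$ already leads to $v_i-x_i/t=O(1/\log t)$. This does not imply convergence, because $\frac{d}{dt}(x_i/t)=(v_i-x_i/t)/t$ and $\int^\infty dt/(t\log t)=\infty$. In a fixed finite group one could conclude by finding gaps between the points $x_i/t$. A large group has no such gaps, and step (iii) replaces them.

The backward jump process was used for flocking on digraphs by Cotil~\cite{Cotil}. Tracing a velocity backward to compare it with the line of sight is the idea of~\cite{Chazelle,CK}. The covering is modeled on the classical proof of the Hardy--Littlewood maximal inequality.

\section{Convergence of the velocities}

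\subsection{Short-range interactions}

We make a single assumption on the weights.

\begin{assumption}[Short range]\label{hyp}
There are $A,R>0$ and $\beta>1$ such that, for all $i,j\in\NN$ and $t\ge0$,
$$
0\le a_{ij}(t)\le A\left(1+\|x_i(t)-x_j(t)\|/R\right)^{-\beta}.
$$
\end{assumption}

It covers the Cucker--Smale weights $(1+\|x_i-x_j\|^2)^{-b}$ with $b>1/2$, restricted to any switching digraph or to any cones of vision. It covers agents which average over their $m\ge\vartheta n$ closest neighbors, with weight $1/m$ each, and ignore those farther than $R$. There $\beta=2$ and $A=4/\vartheta$. In both examples $A$ is independent of $n$. System~(\ref{sys:finite}) with weights in $[0,1]$ and sensing radius $R$ corresponds to $\beta=2$ and $A=4n$.

We measure the initial data by the dimensionless number
$$
\Theta=2+\frac{\Gamma(0)}{R}+\frac{\Delta(0)}{AR}.
$$

\subsection{Main result}

\begin{theorem}\label{th:main}
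For each $\beta>1$ there is a constant $C_\beta$, depending on $\beta$ only, with the following property. Consider a trajectory of~(\ref{sys}) satisfying Hypothesis~\ref{hyp}, and set
$$
t_*=\frac{\Theta^{C_\beta}}{A},\qquad \delta(t)=\frac{C_\beta AR}{\log(At)}.
$$
Then every velocity $v_i$ has a limit $v_i^*$. Moreover, for all $i,k\in\NN$ and $t\ge t_*$,
$$
\|v_i(t)-v_i^*\|\le\delta(t)\qquad\text{and}\qquad
\Big\|v_i(t)-\frac{x_i(t)-x_k(0)}{t}\Big\|\le\delta(t).
$$
\end{theorem}

A first consequence is a necessary and sufficient condition for flocking. In particular, a group which fails to align reveals it in finite time.

\begin{corollary}\label{c:flock}
Under Hypothesis~\ref{hyp}, the following are equivalent: (a) all the $v_i^*$ are equal; (b) $\liminf_{t\to\infty}\Gamma(t)/t=0$; (c) $\Delta(t)\le2\delta(t)$ for all $t\ge t_*$.
\end{corollary}

The next statement applies to the closest-neighbor rule, for any $m$ and any way of breaking ties. A {\it link} is a pair $(i,j)$ with $a_{ij}>0$.

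\begin{corollary}\label{c:topo}
Consider a trajectory of~(\ref{sys:finite}) with weights in $[0,1]$.
\begin{description}
\item (a) If no link is longer than $R$, then $\|v_i(t)-v_i^*\|\le4C_2\,nR/\log(4nt)$ for $t\ge t_*$.
\item (b) If the longest link at time $t$ has length $O((\log t)^p)$ for some $0\le p<1$, then all velocities converge.
\end{description}
\end{corollary}

Finally, consider the kinetic equation
\begin{equation}\label{eq:kin}
\partial_tf+v\cdot\nabla_xf+\nabla_v\cdot\Big(f\int a(t,x,v,x',v')(v'-v)\,f_t(dx',dv')\Big)=0.
\end{equation}
By a solution we mean a weakly continuous family of probability measures $f_t$ which solves~(\ref{eq:kin}) in distributions, and whose supports remain bounded on bounded time intervals. The kernel $a$ is a Borel function and may depend on $f$. We write $\nu_t$ for the velocity marginal of $f_t$, and $\mathcal W_p$ for the Wasserstein distances.

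\begin{corollary}\label{c:kin}
Assume $0\le a\le A(1+\|x-x'\|/R)^{-\beta}$ with $\beta>1$. For every solution of~(\ref{eq:kin}) there is a probability measure $\nu^*$ such that $\mathcal W_\infty(\nu_t,\nu^*)\le\delta(t)$ for $t\ge t_*$, where $\Theta$ is computed from the support of $f_0$.

Let $f^n$ be further solutions, for instance empirical measures, with the same $A,R,\beta$ and with initial supports in a common ball. If $\mathcal W_1(\nu^n_t,\nu_t)\to0$ uniformly on bounded time intervals, then it does so uniformly on $[0,\infty)$.
\end{corollary}

These four statements are proved at the end of Section~\ref{sec:proofs}.

\subsection{Backward propagation of the velocities}\label{sec:walk}

We first simplify the setting. Lowering $\beta$ weakens Hypothesis~\ref{hyp}, so we assume $\beta\le2$. We take $1/A$ as unit of time and $R$ as unit of length. We fix an agent $k$ and use the frame with origin $x_k(0)+tv_k(0)$. We then keep only the component along a fixed unit vector, which does not increase distances. From now on $x_i$ and $v_i$ are thus real numbers, with $|x_i(0)|,|v_i(0)|\le\Theta$ and
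$$
a_{ij}\le\psi(|x_i-x_j|),\qquad \psi(h)=(1+h)^{-\beta}.
$$
This setting is invariant under the reflection $(x,v)\mapsto(-x,-v)$.

Fix an agent $i$ and a time $t$. Take a Poisson process on $[0,t]\times\NN\times[0,1]$ with intensity $ds\,\mu(dj)\,d\xi$. The {\it backward walk from $(i,t)$} is the right-continuous process $(I_s)_{0\le s\le t}$ which starts at $I_0=i$ and which, at a point $(s,j,\xi)$, jumps to $j$ if $\xi\le a_{I_{s-}j}(t-s)$. Set
$$
V_s=v_{I_s}(t-s),\qquad X_s=x_{I_s}(t-s),
$$
and let $J_s$ be the sum of the jumps of $X$ up to time $s$, so that
\begin{equation}\label{eq:X}
X_s=x_i(t)-\int_0^sV_\sigma\,d\sigma+J_s.
\end{equation}
By~(\ref{sys}), the drift of $V$ between jumps is the opposite of the compensator of its jumps. Hence $V$ is a bounded martingale. In particular $v_i(t)=\E\,v_{I_t}(0)$, so
$$
|v_i(t)|\le\Theta\qquad\text{and}\qquad|x_i(t)|\le\Theta(1+t).
$$
The compensation formula also gives, for measurable $\chi\ge0$ with $\chi(0)=0$ and for $T\le t$,
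\begin{equation}\label{eq:jumps}
\E\sum_{s\le T}\chi(|J_s-J_{s-}|)\le T\,\sup_{h\ge0}\chi(h)\psi(h).
\end{equation}

We now fix the parameters. Three of them depend on $\beta$ only:
$$
\gamma=\frac{1-1/\beta}{4}\in\Big(0,\frac18\Big],\qquad K=\frac4\gamma,\qquad \kappa=2+\frac1{\beta-1}.
$$
The others depend on a reference time $t_0$:
$$
T=t_0^{\gamma/2},\qquad W=\frac{t_0}{T^2},\qquad r=(8T)^{1/\beta},\qquad \eps_0=\frac{8\kappa}{\gamma\log T}.
$$
We work on the interval $[0,t_0T]$, where we define
$$
\eps(t)=\eps_0\Big(\frac{t_0}{\max(t,t_0)}\Big)^{\gamma},\qquad
g(t)=\gamma\eps_0t_0+(1-\gamma)\int_0^t\eps(s)\,ds.
$$
Note that $g(t)=t\eps(t)$ for $t\ge t_0$.

We assume throughout that $T\ge\Theta$ and that $T$ exceeds a large constant depending on $\beta$. Since $\Theta\ge2$, both conditions hold when $t_0\ge\Theta^{C_\beta}$ with $C_\beta$ large. We then have, on $[0,t_0T]$,
\begin{equation}\label{eq:par}
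\begin{gathered}
W\ge T^{14},\qquad W^\beta\ge t_0T^6,\qquad g(t)\ge2W,\\
44K\eps_0\le1,\qquad \eps(t)\ge\eps_0T^{-\gamma}\ge192\,T^{-2\gamma}.
\end{gathered}
\end{equation}
The first two follow from $t_0\ge T^{16}$ and $\beta(1-\gamma)=(1-\gamma)/(1-4\gamma)\ge1+3\gamma$. The others hold because $\eps_0$ is of order $1/\log T$.

For $t\ge T$, we stop the walk at the time
$$
\tau=T\wedge\inf\big\{s:\ |V_s-V_0|>1/T\ \text{ or }\ |J_s-J_{s-}|>r\ \text{ or }\ |J_s|>8T\big\}.
$$
A direct use of~(\ref{eq:jumps}) would bound $\E J_\tau$ only by $T$. The next lemma gains the local mass and a logarithm, the latter being contained in $\eps_0$.

\begin{lemma}[Displacement of the walk]\label{l:walk}
Let $t\ge T$ and $i\in\NN$. Assume that
$$
\mu\{j:\ |x_j(t-s)-x_i(t)|\le W/2\}\le q\qquad\text{for }0<s\le T.
$$
Then the backward walk from $(i,t)$ satisfies $\E J_\tau\le T\big(\eps_0q/16+24\,T^{-2\gamma}\big)$.
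\end{lemma}

As a consequence, velocities noticeably larger than $u$ cannot get behind the curve $ut-g(t)$ unless there is enough mass near this curve.

\begin{lemma}[Barrier]\label{l:barrier}
Let $|u|\le2\Theta$, $t_1\in[t_0,t_0T]$ and $b(t)=ut-g(t)$. Assume that
\begin{equation}\label{eq:light}
\mu\{j:\ |x_j(t)-b(t)|\le2W\}\le\eps(t)/\eps_0\qquad\text{for }t_0\le t<t_1.
\end{equation}
Then, for all $i\in\NN$ and $t\le t_1$,
$$
x_i(t)\le b(t)\quad\Longrightarrow\quad v_i(t)\le u+\eps(t).
$$
\end{lemma}

Both lemmas are proved in Section~\ref{sec:proofs}. Write $y_i(t)=x_i(t)/t$, and note that $|y_i(t_0)|\le\Theta+1/2$. For $t_1=t_0$, assumption~(\ref{eq:light}) is empty. Taking $u=y_i(t_0)+\eps_0$, and then using the reflection, we obtain
\begin{equation}\label{eq:sight}
|v_i(t_0)-y_i(t_0)|\le2\eps_0\qquad\text{for all }i\in\NN.
\end{equation}

\subsection{Robustness of the separating cones}

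For $|u|\le\Theta+1$ and $t\in[t_0,t_0T]$, the agents in the {\it cone of slope $u$} form the set
$$
S_u(t)=\{j\in\NN:\ |y_j(t)-u|\le K\eps(t)\}.
$$
The cone becomes heavy at the time
$$
\theta(u)=\inf\{t\in[t_0,t_0T]:\ \mu(S_u(t))>\eps(t)/\eps_0\},
$$
with $\theta(u)=\infty$ if there is no such $t$.

\begin{lemma}[No entry into a light cone]\label{l:cone}
Let $t_0\le s\le t\le\min(\theta(u),t_0T)$. If $y_i(s)<u-K\eps(s)$, then $y_i(t)<u-K\eps(t)$ and $v_i(t)\le u$. Moreover, $S_u(t)\subseteq S_u(s)$.
\end{lemma}

\begin{proof}
Fix $t_1\in[t_0,\min(\theta(u),t_0T)]$ and set $u'=u-(K-2)\eps(t_1)$, so that $|u'|\le2\Theta$. Let $t_0\le t'<t_1$. Since $2W\le g(t')=t'\eps(t')$, an agent $j$ with $|x_j(t')-u't'+g(t')|\le2W$ satisfies
$$
y_j(t')\in[u'-2\eps(t'),u']\subseteq[u-K\eps(t'),u].
$$
Such an agent belongs to $S_u(t')$, and $t'<\theta(u)$. Hence~(\ref{eq:light}) holds for $u'$, and Lemma~\ref{l:barrier} gives
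\begin{equation}\label{eq:edge}
y_i(t_1)\le u-(K-1)\eps(t_1)\quad\Longrightarrow\quad v_i(t_1)\le u-(K-3)\eps(t_1).
\end{equation}
Now let $D(t')=x_i(t')-ut'+Kg(t')$, so that $D(s)<0$. At any time in $[s,t]$ at which $D\le0$, implication~(\ref{eq:edge}) yields
$$
\dot D\le-(K-3)\eps+K(1-\gamma)\eps=-\eps<0.
$$
Therefore $D(t)<0$, and~(\ref{eq:edge}) gives $v_i(t)\le u$. By reflection, an agent to the right of the cone also stays to its right. This proves the inclusion. \qed
\end{proof}

The lemma makes no assumption on the mass outside the cone, even next to its boundary. This is what allows us to charge distant heavy cones to different agents.

\begin{lemma}[Few cones become heavy]\label{l:cover}
The set $\mathcal U=\{u:\ |u|\le\Theta+1,\ \theta(u)<\infty\}$ has outer Lebesgue measure at most $20K\eps_0$.
\end{lemma}

\begin{proof}
For $u\in\mathcal U$, write $\rho(u)=\eps(\theta(u))$ and $\Sigma(u)=S_u(\theta(u))$. There are times $t_l\ge\theta(u)$ tending to $\theta(u)$ with $\mu(S_u(t_l))>\eps(t_l)/\eps_0$. By continuity of the positions, $\limsup_lS_u(t_l)\subseteq\Sigma(u)$. Fatou's lemma then gives
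$$
\rho(u)\le\eps_0\,\mu(\Sigma(u)).
$$
Suppose that $\theta(u)\le\theta(u')$ and that some agent $j$ lies in both $\Sigma(u)$ and $\Sigma(u')$. By Lemma~\ref{l:cone}, $j\in S_{u'}(\theta(u))$. So $y_j(\theta(u))$ is within $K\rho(u)$ of both $u$ and $u'$, and $|u-u'|\le2K\rho(u)$.

Consider the intervals $[u-2K\rho(u),u+2K\rho(u)]$ for $u\in\mathcal U$. We have just shown that disjoint intervals correspond to disjoint sets $\Sigma(u)$. By Vitali's covering lemma there is a countable disjoint subfamily, with centers $u_l$, whose five-fold dilations cover $\mathcal U$. The total length of these dilations is
$$
20K\sum_l\rho(u_l)\le20K\eps_0\sum_l\mu(\Sigma(u_l))\le20K\eps_0. \qquad\qed
$$
\end{proof}

\subsection{Proofs}\label{sec:proofs}

We prove Lemma~\ref{l:walk}, Lemma~\ref{l:barrier}, the main theorem and its corollaries, in this order.

\begin{proof}[Proof of Lemma~\ref{l:walk}]
Let $J^*=\sup_{s<\tau}J_s\ge0$. We first locate the Poisson points which can carry $J$ across a given level $z$. Define
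$$
z_j(s)=x_j(t-s)-x_i(t)+sV_0,\qquad
\phi(w)=\psi\big((w-1)^+\big)\,\mathbf 1_{w>-1}.
$$
Then $\int_\R\phi=\kappa$. Let $\Omega_z$ be the deterministic set of all $(s,j,\xi)$ such that
$$
0<s\le T,\qquad |x_j(t-s)-x_i(t)|\le W/2,\qquad \xi\le\phi(z_j(s)-z).
$$
Denote its intensity by $B(z)$. By Fubini's theorem,
\begin{equation}\label{eq:B}
\int_\R B(z)\,dz\le\kappa qT.
\end{equation}

Suppose that a point $(s,j,\xi)$ with $s<\tau$ causes a jump with $J_{s-}\le z<J_s$. We claim that it lies in $\Omega_z$. By~(\ref{eq:X}) and the definition of $\tau$,
$$
|x_j(t-s)-x_i(t)|\le\Theta T+8T\le W/2\qquad\text{and}\qquad|z_j(s)-J_s|\le1.
$$
Hence $z_j(s)-z>-1$, and the length of the jump is at least $(z_j(s)-z-1)^+$. As the jump was accepted, $\xi$ is at most the value of $\psi$ at this length. Thus $\xi\le\phi(z_j(s)-z)$, which proves the claim.

Now let $z\ge r$, and let $\varsigma$ be the first time at which $J_s>z-r$. The event $\{J^*>z-r\}=\{\varsigma<\tau\}$ is known at time $\varsigma$. On this event $J_\varsigma\le z$, because jumps before $\tau$ have length at most $r$. By the strong Markov property, with conditional probability at least $e^{-B(z)}$ the Poisson process has no point in $\Omega_z$ after time $\varsigma$. In that case $J^*\le z$, by the claim. We have shown that
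\begin{equation}\label{eq:stuck}
\PP(J^*>z-r)\le e^{B(z)}\,\PP(z-r<J^*\le z).
\end{equation}

Set $\Lambda=2\gamma\log T$ and integrate over $z\ge r$. Where $B(z)>\Lambda$ we bound the left-hand side of~(\ref{eq:stuck}) by $1$, and~(\ref{eq:B}) bounds the measure of this set. Elsewhere we use~(\ref{eq:stuck}) together with $\int_\R\PP(z-r<J^*\le z)\,dz=r$. This gives
$$
\E J^*\le\frac{\kappa qT}{\Lambda}+re^\Lambda=\frac{\eps_0qT}{16}+rT^{2\gamma}.
$$

It remains to add a possible jump at time $\tau$. Its length is at most $r$ plus the total length of the jumps longer than $r$ in $[0,T]$. By~(\ref{eq:jumps}), that total has mean at most $Tr^{1-\beta}=r/8$. So $\E J_\tau\le\eps_0qT/16+3rT^{2\gamma}$, and we conclude with $r\le8T^{1-4\gamma}$. \qed
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:barrier}]
Let $F(z)=0$ for $z\le0$, $F(z)=z^2$ on $[0,1]$, and $F(z)=2z-1$ for $z\ge1$. The derivative $F'$ takes values in $[0,2]$ and is $2$-Lipschitz. Since $\min(h^2,2|h|)\le2|h|^\beta$,
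\begin{equation}\label{eq:taylor}
F(z+h)\le F(z)+F'(z)h+2|h|^\beta.
\end{equation}
Define
$$
\zeta=\frac1{t_0T^2},\qquad
\Phi(x,t)=u+\zeta t+3\Theta\,F\Big(\frac{x-b(t)}W\Big).
$$
We shall prove that $v_i(t)\le\Phi(x_i(t),t)$ for all $i$ and all $t\le t_1$. This implies the lemma, because $\zeta t\le1/T\le\eps(t)$.

Suppose on the contrary that
$$
\omega=\sup_{i\in\NN,\ t\le t_1}\big(v_i(t)-\Phi(x_i(t),t)\big)>0.
$$
Choose $(i,t)$ for which this difference exceeds $\max(0,\omega-\zeta)$, and set $z=(x_i(t)-b(t))/W$. Then $v_i(t)>u$. Also $z<1$, since otherwise $\Phi(x_i(t),t)\ge u+3\Theta\ge\Theta$. If we had $t\le T$, then $x_i(t)-b(t)\ge g(t)-\Theta-3\Theta T\ge W$. Hence $t>T$.

Run the backward walk from $(i,t)$. We have $V_s\le\omega+\Phi(X_s,t-s)$. With~(\ref{eq:X}) and the choice of $(i,t)$, this gives, for $s\le T$,
\begin{equation}\label{eq:touch}
V_s-V_0\le\zeta-\zeta s+3\Theta\big[F(z+H_s/W)-F(z)\big],
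\end{equation}
where
$$
H_s=J_s-\int_0^s(V_\sigma-u)\,d\sigma-\big(g(t)-g(t-s)\big).
$$

\noindent{\bf Lower bound on $\E\tau$.}
We have $H_T\le|J_T|+3\Theta T$, and $\E|J_T|\le T$ by~(\ref{eq:jumps}). From~(\ref{eq:touch}) and~(\ref{eq:par}),
$$
\E(V_T-V_0)^+\le\zeta+\frac{24\,\Theta^2T}{W}\le25\,T^{-11}.
$$
As $V$ is a martingale, $\E|V_T-V_0|\le50\,T^{-11}$. By Doob's inequality, $|V_s-V_0|$ exceeds $1/T$ on $[0,T]$ with probability at most $50\,T^{-10}\le1/4$. By~(\ref{eq:jumps}), a jump longer than $r$ occurs with probability at most $Tr^{-\beta}=1/8$. By~(\ref{eq:jumps}) and Markov's inequality, $|J_s|$ exceeds $8T$ with probability at most $1/8$. Therefore
$$
\E\tau\ge T/2.
$$

\noindent{\bf Upper bound on $H_\tau$.}
Before $\tau$ we have $V_\sigma\ge V_0-1/T>u-1/T$. Moreover $\dot g\ge\frac78\eps(t)$ on $[0,t]$. Thus
$$
H_\tau\le H:=J_\tau+1-\tfrac78\,\eps(t)\,\tau.
$$
Since $|H|\le10T+|J_\tau-J_{\tau-}|$, inequality~(\ref{eq:jumps}) with $\chi(h)=h^\beta$ gives
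\begin{equation}\label{eq:moment}
\E|H|^\beta\le2(100\,T^2+T)\le202\,T^2.
\end{equation}

We claim that $F'(z)\,\E H\le0$. This is clear if $z\le0$, so let $0<z<1$. For $0<s\le T$, the inequality $|x_j(t-s)-x_i(t)|\le W/2$ implies
$$
|x_j(t-s)-b(t-s)|\le W/2+W+(2\Theta+1)T\le2W.
$$
The bound in~(\ref{eq:light}) also holds before $t_0$, where its right-hand side is $1$. Since $\eps(t-s)\le2\eps(t)$, Lemma~\ref{l:walk} applies with $q=2\eps(t)/\eps_0$. Together with~(\ref{eq:par}), it yields $\E J_\tau\le T\eps(t)/4$. Hence
$$
\E H\le1+T\eps(t)\Big(\frac14-\frac7{16}\Big)<0,
$$
because $T\eps(t)\ge192$. This proves the claim.

\noindent{\bf Conclusion.}
Take $s=\tau$ in~(\ref{eq:touch}). As $F$ is non-decreasing, we may replace $H_\tau$ by $H$. Optional stopping, (\ref{eq:taylor}), (\ref{eq:moment}) and the claim give
$$
0=\E(V_\tau-V_0)\le\zeta-\frac{\zeta T}2+\frac{1212\,\Theta T^2}{W^\beta}
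\le\zeta\Big(1-\frac T2+\frac{1212}T\Big)<0,
$$
where we used $\Theta\le T$ and $W^\beta\ge t_0T^6$. This contradiction ends the proof. \qed
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
We work in the setting of Section~\ref{sec:walk}, with any $t_0\ge\Theta^{C_\beta}$. Fix $i\in\NN$. The interval
$$
\big(y_i(t_0)+K\eps_0,\ y_i(t_0)+22K\eps_0\big]
$$
lies in $[-\Theta-1,\Theta+1]$ and has length $21K\eps_0$. By Lemma~\ref{l:cover}, it contains a slope $u$ with $\theta(u)=\infty$. Lemma~\ref{l:cone} and~(\ref{eq:sight}) then give $v_i(t)\le u\le v_i(t_0)+23K\eps_0$ on $[t_0,t_0T]$. Using the reflection, we obtain
$$
|v_i(t)-v_i(t_0)|\le23K\eps_0=\frac{368\,K\kappa}{\gamma^2\log t_0}
\qquad\text{for }t_0\le t\le t_0^{1+\gamma/2}.
$$
Apply this estimate at the successive reference times $t_0^{(1+\gamma/2)^l}$, $l\ge0$. The errors form a geometric series, so
$$
|v_i(t)-v_i(t_0)|\le\Big(1+\frac2\gamma\Big)\frac{368\,K\kappa}{\gamma^2\log t_0}
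\qquad\text{for all }t\ge t_0.
$$
This inequality and~(\ref{eq:sight}) hold along every unit vector, with the same constants. They therefore hold for the Euclidean norm. As $t_0$ is arbitrarily large, $v_i$ satisfies the Cauchy criterion, and letting $t\to\infty$ gives the first estimate of the theorem at time $t_0$. In the original frame, $v_i-y_i$ equals $v_i(t)-(x_i(t)-x_k(0))/t$, so~(\ref{eq:sight}) is the second estimate. It remains to restore the units and enlarge $C_\beta$. \qed
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:flock}]
Let $\Delta^*$ be the diameter of the set of limits. For $t\ge t_*$, the theorem gives $|\Delta(t)-\Delta^*|\le2\delta(t)$ and $|\Delta(t)-\Gamma(t)/t|\le2\delta(t)$. So each of the three statements is equivalent to $\Delta^*=0$. \qed
\end{proof}

In the last two proofs we {\it stop} a trajectory at a time $t'$, by setting all weights to zero afterwards. The stopped trajectory is again a trajectory, and its limit velocities are the $v_i(t')$.

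\begin{proof}[Proof of Corollary~\ref{c:topo}]
Part (a) is the theorem with $\beta=2$ and $A=4n$. For (b), let $t$ be large and stop the trajectory at a time $t'\in[t,t^2]$. Part (a) applies with a radius $R\ge1$ of order $(\log t)^p$, and $t_*$ is at most its value for $R=1$. Hence $\|v_i(t')-v_i(t)\|=O((\log t)^{p-1})$. These bounds are summable along the times $t^{2^l}$, and their sum tends to $0$ as $t\to\infty$. \qed
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:kin}]
Let $t'\ge t\ge t_*$. We use the superposition principle~\cite[Theorem 8.2.1]{AGS}. It states that a weakly continuous probability solution of a continuity equation on $[0,t']$, whose Borel vector field is square integrable against it, is the family of time marginals of a probability measure $\mu$ concentrated on integral curves of the field. Almost every such curve starts in the support of $f_0$ and stays in a fixed bounded set.

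Taking these curves as agents and stopping at $t'$, we obtain a trajectory of~(\ref{sys}) which satisfies Hypothesis~\ref{hyp}. Theorem~\ref{th:main} gives $\mathcal W_\infty(\nu_t,\nu_{t'})\le\delta(t)$. So $\nu_{t'}$ converges weakly to some $\nu^*$, and the bound passes to the limit by lower semicontinuity.

For the last assertion, take $t_*$ common to all the solutions. For $t'\ge t\ge t_*$ we have $\mathcal W_1(\nu^n_{t'},\nu_{t'})\le\mathcal W_1(\nu^n_t,\nu_t)+2\delta(t)$. Let $n\to\infty$, and then $t\to\infty$. \qed
\end{proof}

\section{Tightness analysis}

\subsection{Optimality of the bound}

We construct a group which circulates in two lanes. An agent entering a lane copies the agent ahead of it. At the end of the lane, it turns back by copying an agent of the other lane.

\begin{proposition}\label{p:belt}
Let $n\ge3$, $R>0$ and $0<c<(n-2)R/2$. System~(\ref{sys:finite}) has a trajectory on the line with weights in $[0,1]$, in which each agent follows at most one agent at a time and no link is longer than $R$, such that the positions are bounded and $\max_i|v_i(t)|\sim c/\log t$.
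\end{proposition}

This trajectory satisfies Hypothesis~\ref{hyp} for any $\beta$, with $A=2^\beta n$. Rescaling time produces any other value of $A$. Since $(n-2)/n\ge1/3$, the bound $\delta(t)$ is optimal for every $n\ge3$, up to a factor depending on $\beta$. In particular, the factor $n$ in Corollary~\ref{c:topo}(a) is needed for general weights in $[0,1]$.

\begin{proof}
After rescaling space, we may assume that $R>1$ and $c<\lambda(n/2-1)$ for some $\lambda\in(0,1)$. For $t\ge2$, let $w(t)=c/\log t$. Give agent $i$ the {\it phase} $p_i(t)=i+\int_2^tw$ modulo $n$, and let $z_i$ be the distance from $p_i$ to $n\mathbb Z$. Thus $\dot z_i=w$ for phases in $(0,n/2)$, and $\dot z_i=-w$ for phases in $(n/2,n)$. Define
$$
\dot v_i=\lambda(\dot z_i-v_i),\qquad v_i(2)=0,\qquad x_i=z_i-v_i/\lambda.
$$
Then $\dot x_i=v_i$ and the positions are bounded. Let $\bar w$ solve $\dot{\bar w}=\lambda(w-\bar w)$ with $\bar w(2)=w(2)$. We have $|v_i|\le\bar w$ and
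\begin{equation}\label{eq:wbar}
\bar w-w\sim|\dot w|/\lambda=t^{-1+o(1)}.
\end{equation}

The quantity $\bar w+v_i$ decays at rate $\lambda$ while the phase is in $(n/2,n)$, which lasts a time of order $\log t$. So $v_i\sim-w$ when the phase passes $0$. After that, $\bar w-v_i$ decays at rate $\lambda$, and phase $p\le n/2$ is reached after a time $(p/c+o(1))\log t$. Therefore, uniformly in the phase,
\begin{equation}\label{eq:deficit}
\begin{aligned}
\bar w-v_i&=t^{-\lambda p_i/c+o(1)}&&\text{if }0\le p_i\le n/2,\\
\bar w+v_i&=t^{-\lambda(p_i-n/2)/c+o(1)}&&\text{if }n/2\le p_i<n.
\end{aligned}
\end{equation}
At any time some phase lies in $[1/2,n/2]$. Hence $\max_i|v_i|\sim w$.

It remains to find the weights. We show that, for large $t$, each agent $i$ with $\dot v_i\ne0$ has a partner $j$ with $|z_i-z_j|\le1$ and $\dot v_i/(v_j-v_i)\in(0,1]$. We take this ratio as $a_{ij}$. The link then has length at most $1+2\bar w/\lambda\le R$. The two lanes play symmetric roles, so assume $p=p_i\in(0,n/2)$. Then $\dot v_i=\lambda(w-v_i)$.

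\noindent{\it Case $v_i<w$.}
Here $\bar w-v_i>\bar w-w$. By~(\ref{eq:wbar}) and~(\ref{eq:deficit}), $p\le c/\lambda+o(1)<n/2-1$. Let $j$ have phase $p+1$. By~(\ref{eq:deficit}), $\bar w-v_j\le(1-\lambda)(\bar w-v_i)$ for large $t$. Thus $v_j-v_i\ge\lambda(\bar w-v_i)\ge\dot v_i>0$.

\noindent{\it Case $v_i>w$.}
If $p<1$, let $j$ have phase $p'=n+p-1$. If $p\ge1$, let $j$ be the agent whose phase $p'$ lies in $[n-p,n-p+1)$. In the latter case $p'-p$ is a positive integer, so $p'\ge\max(p+1,n-p)$. In both cases $(n+1)/2\le p'<n$ and $|z_i-z_j|\le1$. By~(\ref{eq:deficit}), $v_j<0$ for large $t$. Thus $v_i-v_j\ge v_i\ge-\dot v_i>0$.

Moving the origin of time to a large enough instant completes the construction. \qed
\end{proof}

\subsection{The critical exponent}

Theorem~\ref{th:main} is false for $\beta=1$. Place three agents of equal mass at the origin of the line. Agents $1$ and $2$ follow nobody, and have velocities $1$ and $-1$. Agent $3$ starts at rest and follows one of them, with weight $A(1+2t/R)^{-1}$. All distances are at most $2t$, so this weight obeys the bound of Hypothesis~\ref{hyp} with $\beta=1$. Its integral diverges. Agent $3$ can therefore follow agent $1$ until $v_3=1/2$, then agent $2$ until $v_3=-1/2$, and so on forever.

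\section{Conclusion}

We have shown that non-symmetric alignment with bounded weights decaying like $h^{-\beta}$, $\beta>1$, always brings each velocity to a limit. In the mean-field normalization, the error is at most $C_\beta AR/\log(At)$ for large $t$, whatever the size of the group. This bound is optimal in its class, and it passes to kinetic equations. No subgraph has to be preserved. The role played by the spanning tree in~\cite{Martin} is taken by a family of cones which contain little mass, and most such cones persist.

The result does not predict from the initial data whether the group forms one flock or several. It covers the closest-neighbor rule with unlimited range only along trajectories whose links grow slowly, as in Corollary~\ref{c:topo}. Two further questions are left open. The slow trajectories of Proposition~\ref{p:belt} use weights chosen for that purpose, and specific rules may converge faster. We also do not know whether a rate uniform in the number of agents holds for every integrable kernel, such as one decaying like $1/(h\log^2h)$.

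\begin{thebibliography}{99}
\small

\bibitem{AGS} L. Ambrosio, N. Gigli and G. Savar\'e. {\it Gradient Flows in Metric Spaces and in the Space of Probability Measures}, second edition. Birkh\"auser, 2008.

\bibitem{Ballerini} M. Ballerini et al. Interaction ruling animal collective behavior depends on topological rather than metric distance: evidence from a field study. {\it Proc. Natl. Acad. Sci. USA} 105 (2008), 1232--1237.

\bibitem{CCHS} J. A. Carrillo, Y.-P. Choi, M. Hauray and S. Salem. Mean-field limit for collective behavior models with sharp sensitivity regions. {\it J. Eur. Math. Soc.} 21 (2019), 121--161.

\bibitem{Chazelle} B. Chazelle. The convergence of bird flocking. {\it J. ACM} 61 (2014), article 21.

\bibitem{CK} B. Chazelle and K. Karntikoon. Quick relaxation in collective motion. arXiv:2207.00213, 2022.

\bibitem{Chen} J. Chen. Exact fragmentation and terminal-cluster selection in one-dimensional finite-range normalized alignment. arXiv:2609.07992, 2026.

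\bibitem{CCP} C. Cicolani, E. Continelli and C. Pignotti. Asymptotic consensus and flocking under decaying persistent excitation on rooted digraphs. arXiv:2608.27263, 2026.

\bibitem{Cotil} A. Cotil. Flocking of the Cucker--Smale and Motsch--Tadmor models on general weighted digraphs via a probabilistic method. arXiv:2202.04899, 2022.

\bibitem{CD} F. Cucker and J.-G. Dong. On flocks influenced by closest neighbors. {\it Math. Models Methods Appl. Sci.} 26 (2016), 2685--2708.

\bibitem{CS} F. Cucker and S. Smale. Emergent behavior in flocks. {\it IEEE Trans. Automat. Control} 52 (2007), 852--862.

\bibitem{Haskovec} J. Haskovec. Flocking dynamics and mean-field limit in the Cucker--Smale-type model with topological interactions. {\it Physica D} 261 (2013), 42--51.

\bibitem{HT} J. M. Hendrickx and J. N. Tsitsiklis. Convergence of type-symmetric and cut-balanced consensus seeking systems. {\it IEEE Trans. Automat. Control} 58 (2013), 214--218.

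\bibitem{Martin} S. Martin. Multi-agent flocking under topological interactions. arXiv:1311.6046, 2013.

\bibitem{MG} S. Martin and A. Girard. Continuous-time consensus under persistent connectivity and slow divergence of reciprocal interaction weights. {\it SIAM J. Control Optim.} 51 (2013), 2568--2584.

\bibitem{Moreau} L. Moreau. Stability of continuous-time distributed consensus algorithms. In {\it Proc. 43rd IEEE Conference on Decision and Control}, 2004.

\end{thebibliography}

\end{document}
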